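# A Short Proof of the Two-Commodity Facet Results for the Clique Pricing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heilporn, Labbé, Marcotte and Savard introduced five families of inequalities for pricing a toll highway, and gave conditions under which they define facets of the two-commodity polyhedron. We give a short proof in which a linear equation is read as a list of affine functions of one variable. We keep their standing assumptions: reservation prices are positive, the two commodities have different reservation price vectors, the toll bounds have some slack, and the reference arc of a profit inequality has a nonnegative, untied reservation price gap. In this setting we obtain necessary and sufficient facet conditions for all five families. Two of the five statements in their report follow as printed. The other three are false without an additional condition, which we determine exactly.

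**Keywords.** Network pricing, mixed-integer programming, facets, consumer surplus.

## 1 Introduction

Road operators, like firms that sell a line of products, must set prices while anticipating the choices of their customers. Labbé et al. [8] modelled toll setting as a bilevel program, and Dobson and Kalish [1] studied its product line counterpart. When every entry-exit pair of a highway carries its own toll, one obtains the Clique Pricing Problem. Heilporn et al. studied its polyhedral structure for one commodity [5] and for two [4, 6]. Related later work includes a Dantzig–Wolfe reformulation (Fortz et al. [3]), formulations for envy-free pricing (Fernandes et al. [2]), and cuts for bilevel shortest path problems with a binary leader (Pacheco et al. [10]).

The main result of the report [4], its Propositions 10–14, is that one family of strengthened shortest path (SSP) inequalities and four families of strengthened profit upper bound (SPUB) inequalities define facets of the two-commodity polyhedron under stated conditions. This is the only proof known to us. It uses six lemmas built on explicit feasible points, followed by a separate argument for each family. Validity takes two more lemmas, and the dimension of the polyhedron is quoted from a thesis.

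In this note we describe a solution by the options that the two commodities choose and the surpluses they obtain. For fixed options, the surpluses range over a rectangle cut by a diagonal strip. One observation about affine functions on such sets replaces the six lemmas and also gives the dimension. The four SPUB families are then handled in a single proof. We work under the standing assumptions of [4], recalled in Sections 2 and 3, and use none of its results.

Propositions 10, 11 and 12 of [4] cannot be proved as printed, since an instance with three arcs contradicts all of them. We prove exact characterizations, which contain each of the five statements in every case where it is true. Statement numbers and corrections refer to the report [4]; we have not consulted the text of the journal version [6].

Several ingredients are borrowed. The model, the inequalities, the compatibility order on arcs and the argument that removes the toll coefficients come from [4]. Proving a facet by finding all equations of the face is the standard indirect method [9]. Surplus variables, and the two-sided bound on their difference, are classical in incentive theory (see Rochet [11]), and utility variables also appear in [2]. Our contribution is the reduction to functions of one variable and the exact conditions.

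Section 2 describes the feasible solutions and Section 3 proves validity. Section 4 contains the facet proofs, and Section 5 recovers the statements of [4]. The converses, which the facet proofs do not use, are in the appendix.

## 2 Mathematical formulation of the two-commodity problem

Let $\mathcal A$ be a set of $n$ toll arcs. Commodity $k\in\{1,2\}$ pays $c_a^k+t_a$ on arc $a$, where $t_a$ is the toll, and $u^k$ on its toll-free path. Define the reservation prices, their gaps and the toll bounds by

$$M_a^k=u^k-c_a^k,\qquad \delta_a=M_a^2-M_a^1,\qquad N_a=\max\{M_a^1,M_a^2\}+\epsilon,$$

where $\epsilon>0$. The following assumptions hold throughout. They are equivalent to those of [4, Section 4].

**Assumption 1.** *All the $M_a^k$ are positive.*

**Assumption 2.** *Some arc $a$ has $\delta_a\ne0$.*

With flow variables $x_a^k$ and revenue variables $p_a^k$, constraints (7)–(13) of [4] read, for all $k$ and $a$,

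$$\sum_{b\in\mathcal A}x_b^k\le1,\qquad x_a^k\in\{0,1\},\tag{1}$$

$$\sum_{b\in\mathcal A}(M_b^kx_b^k-p_b^k)\ge M_a^k-t_a,\tag{2}$$

$$0\le p_a^k\le M_a^kx_a^k,\qquad 0\le t_a-p_a^k\le N_a(1-x_a^k).\tag{3}$$

Let $\mathcal P\subset\mathbb R^{5n}$ be the convex hull of the solutions $(t,p,x)$.

We treat the toll-free path as an option $0$ with $M_0^k=t_0=\delta_0=0$, and put $\mathcal A_0=\mathcal A\cup\{0\}$. The *state* of a solution is $(i,j,v,w)$, where $i,j\in\mathcal A_0$ are the options chosen by commodities 1 and 2, and $v=M_i^1-t_i$ and $w=M_j^2-t_j$ are their surpluses.

**Lemma 1.** *A quadruple $(i,j,v,w)$ is the state of a solution if and only if*

$$0\le v\le M_i^1,\qquad 0\le w\le M_j^2,\qquad \delta_i\le w-v\le\delta_j.\tag{4}$$

**Proof.** Given (1), constraints (2)–(3) say that $p_a^k=t_ax_a^k$, that $0\le t_a\le N_a$, and that

$$v\ge M_b^1-t_b,\qquad w\ge M_b^2-t_b\qquad\forall b\in\mathcal A_0.$$

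The comparisons with $b\in\{0,i,j\}$, together with $t_i,t_j\ge0$, are exactly (4).

Conversely, given (4), set $t_i=M_i^1-v$, $t_j=M_j^2-w$, and $t_b=N_b$ on all other arcs. By (4), this is consistent when $i=j$ or when an option is $0$. The other arcs offer negative surplus, so the remaining comparisons hold. □

For fixed $i,j$, we call the set of states (4) the *cell* $C_{ij}$, and view it in the $(v,w)$-plane. It is empty if $\delta_i>\delta_j$.

By a *form* we mean a linear function of $(p,x)$. Write it as

$$\sum_{b\in\mathcal A}(\beta_b^2p_b^2+\gamma_b^2x_b^2)-\sum_{b\in\mathcal A}(\beta_b^1p_b^1+\gamma_b^1x_b^1).$$

Its value at a solution is $g_j(w)-f_i(v)$, where $f_0=g_0=0$ and

$$f_b(v)=\beta_b^1(M_b^1-v)+\gamma_b^1,\qquad g_b(w)=\beta_b^2(M_b^2-w)+\gamma_b^2.$$

This is a linear bijection between forms and lists $(f,g)=(f_b,g_b)_{b\in\mathcal A}$ of affine functions on $\mathbb R$. We identify the two.

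## 3 Valid inequalities

For $\mathcal S\subseteq\mathcal A$, the SSP inequality (21) of [4] is

$$\sum_{b\in\mathcal A\setminus\mathcal S}(M_b^1x_b^2-p_b^2)\le\sum_{b\in\mathcal A}(M_b^1x_b^1-p_b^1).\tag{5}$$

**Proposition 1** (SSP inequalities). *Inequality (5) is valid for $\mathcal P$.*

**Proof.** It reads $G_j(w)\le F_i(v)$, where $F_i(v)=v$, $G_j(w)=w-\delta_j$ for $j\in\mathcal A\setminus\mathcal S$, and $G_j=0$ otherwise. By (4), $v\ge w-\delta_j$ and $v\ge0$. □

For the SPUB inequalities, fix as in [4, Proposition 2] an arc $a$ such that

$$\delta_a\ge0\quad\text{and}\quad\delta_b\ne\delta_a\ \text{ for all } b\in\mathcal A\setminus\{a\}.\tag{6}$$

Let

$$H=\{b\in\mathcal A:\delta_b>\delta_a\},\qquad L=\{b\in\mathcal A:0\le\delta_b<\delta_a\}.$$

Let $\delta^*=\min_{b\in L}\delta_b$, with $\delta^*=0$ if $L$ is empty, and write $\Delta(B)=\sum_{b\in B}(x_b^2-x_b^1)$. For $\lambda\in\{0,\delta^*\}$, consider

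$$p_a^2\le M_a^2x_a^2+\delta_a\big(\Delta(H)-x_a^1\big)+\lambda\Delta(L),\tag{7}$$

$$p_a^2-p_a^1\le M_a^2\,\Delta(H\cup\{a\})+\lambda\Delta(L).\tag{8}$$

With $\lambda=0$ these are (22) and (24) of [4], and with $\lambda=\delta^*$ they are (23) and (25).

Put $B_1=L$ if $\lambda>0$, and $B_1=\emptyset$ otherwise. Let $B_0=\mathcal A_0\setminus(B_1\cup\{a\}\cup H)$, so that $0\in B_0$. Both inequalities read $F_i(v)\le G_j(w)$, with the functions below. Here $h=\delta_a$ for (7) and $h=M_a^2$ for (8).

| | $b\in B_0$ | $b\in B_1$ | $b=a$ | $b\in H$ |
|---|---|---|---|---|
| $F_b(v)$ | $0$ | $\lambda$ | $\delta_a$ for (7), $\ v+\delta_a$ for (8) | $h$ |
| $G_b(w)$ | $0$ | $\lambda$ | $w$ | $h$ |

**Proposition 2** (SPUB inequalities). *Under (6), inequalities (7) and (8) are valid for $\mathcal P$.*

**Proof.** Every state has $\delta_j\ge\delta_i$ and $w\ge v+\delta_i$.

- If $i\in B_0$, then $F_i=0\le G_j(w)$.
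- If $i\in B_1$, then $\delta_j\ge\lambda>0$, so $j\notin B_0$. Both $w$ and $h$ are at least $\lambda$.
- If $i=a$, then $F_a(v)\le\min\{w,h\}$. By (6), $j\in\{0,a\}\cup H$, so $G_j(w)\in\{w,h\}$. (For $j=0$ we have $w=0$.)
- If $i\in H$, then $j\in H$ and equality holds. □

## 4 Assessing the faces

The next lemma contains all the geometry that we need.

**Lemma 2.** *Let $(f,g)$ be a form.*

*(i) Let $i,j\in\mathcal A$ and $\delta_i\le\kappa\le\delta_j$. If the form vanishes at the points of $C_{ij}$ with $w=v+\kappa$, then $f_i(v)=g_j(v+\kappa)$ for all $v\in\mathbb R$.*

*(ii) Let $i,j\in\mathcal A_0$ and $\delta_i<\delta_j$. If the form vanishes on $C_{ij}$, then $f_i$ and $g_j$ are the same constant.*

*(iii) Let $\delta$ be nonconstant on $B\subseteq\mathcal A_0$. If the form vanishes on $C_{ij}$ for all $i,j\in B$, then all the $f_b,g_b$ with $b\in B$ are the same constant.*

**Proof.** (i) Assumption 1 gives $-M_i^1<\delta_i\le\kappa\le\delta_j<M_j^2$. Hence the line $w=v+\kappa$ crosses the interior of $[0,M_i^1]\times[0,M_j^2]$, and the two affine functions agree on an interval of positive length.

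(ii) For $i,j\in\mathcal A$, part (i) gives $g_j(v+\delta_i)=f_i(v)=g_j(v+\delta_j)$, so both functions are constant. Otherwise, use $C_{0j}=\{0\}\times[0,\delta_j]$ or $C_{i0}=[0,-\delta_i]\times\{0\}$.

(iii) Let $b,d\in B$ with $\delta_b<\delta_d$. By (ii), $f_b$ and $g_d$ are the same constant. So are $g_b$ and $f_d$, by (i) on $C_{bb}$ and $C_{dd}$ (or by $f_0=g_0$). Two elements with equal $\delta$ are linked through a third whose $\delta$ is different. □

Consider a valid inequality given by a nonzero form $(F,G)$. Call a state *tight* if $F_i(v)=G_j(w)$, and call a cell tight if all its states are.

**Lemma 3.** *The polytope $\mathcal P$ has dimension $5n$. The inequality defines a facet if and only if every form that vanishes at all tight states is a multiple of $(F,G)$.*

**Proof.** The points with $p=x=0$ and $t\in\prod_a[N_a-\epsilon,N_a]$ are feasible and tight. An affine function that vanishes on them has no term in $t$ and no constant term, so it is a form. A form that vanishes on $\mathcal P$ is zero, by Assumption 2 and Lemma 2(iii) with $B=\mathcal A_0$. Thus $\mathcal P$ is full dimensional.

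The face is the convex hull of the solutions with tight states. It is a facet exactly when its equations are unique up to a scalar. □

We can now prove the main results. The "only if" parts are in the appendix.

**Proposition 3.** *Under Assumptions 1 and 2, the SSP inequality (5) defines a facet of $\mathcal P$ if and only if*

*(i) $\delta_b>0$ for all $b\in\mathcal S$, and*

*(ii) $n=1$, or some arc outside $\mathcal S$ maximizes $\delta$ over $\mathcal A$.*

**Proof of sufficiency.** Let $(f,g)$ vanish at all tight states. For $b\in\mathcal S$ the cell $C_{0b}$ is tight, so $g_b=0$ by Lemma 2(ii). If $\mathcal S=\mathcal A=\{b\}$, the tight state $(b,b,0,\delta_b)$ gives $f_b(0)=0$, so $(f,g)$ is a multiple of $(F,G)$.

Otherwise, let $m\in\mathcal A\setminus\mathcal S$ maximize $\delta$. Subtract a multiple of $(F,G)$ so that $g_m$ is a constant $\gamma$. This leaves $g_b=0$ on $\mathcal S$.

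For every arc $b$, the points of $C_{bm}$ with $w=v+\delta_m$ are tight, so $f_b=\gamma$ by Lemma 2(i). For $b\in\mathcal A\setminus\mathcal S$ the cell $C_{bb}$ is tight, so $g_b=\gamma$ as well. Finally, $(0,m,0,\delta_m)$ is a tight state if $\delta_m\ge0$, and $(m,0,0,0)$ is one if $\delta_m<0$. Hence $\gamma=0$, the remaining form is zero, and Lemma 3 applies. □

**Proposition 4.** *Under Assumptions 1 and 2 and condition (6), the SPUB inequality (7) or (8) defines a facet of $\mathcal P$ if and only if*

*(i) $B_0=\{0\}$, or $\delta$ is nonconstant on $B_0$;*

*(ii) $B_1=\emptyset$, or $\delta$ is nonconstant on $B_1$;*

*(iii) for (7), $H\ne\emptyset$; for (8), one of the following holds:*

- *$H=\emptyset$;*
- *some $b\in H$ has $M_b^2>M_a^2$;*
- *some $b\in H$ has $M_b^2=M_a^2$, and $\delta$ is nonconstant on $H$.*

**Proof of sufficiency.** Let $(f,g)$ vanish at all tight states, and subtract a multiple of $(F,G)$ so that $g_a$ is constant. By Lemma 3, it suffices to show that the form is now zero. The tight state $(0,a,0,0)$ gives $g_a=0$.

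The table shows that $C_{ij}$ is tight whenever $i$ and $j$ both lie in $B_0$, both in $B_1$, or both in $H$. By (i) and Lemma 2(iii), $f_b=g_b=0$ on $B_0$. If $B_1\ne\emptyset$, then by (ii) the functions indexed by $B_1$ are all the same constant. This constant is $0$, because $(b,a,0,\lambda)$ is a tight state for an arc $b\in B_1$ with $\delta_b=\lambda$. It remains to treat $f_a$ and $H$.

*Inequality (7).* For each $b$ in the nonempty set $H$, the cell $C_{ab}$ is tight, so $f_a$ and $g_b$ are the same constant by Lemma 2(ii). The tight state $(a,a,0,\delta_a)$ shows that this constant is $0$. Lemma 2(i) on $C_{bb}$ then gives $f_b=0$.

*Inequality (8).* The cell $C_{aa}$ is tight, so $f_a=0$ by Lemma 2(i). If $H=\emptyset$ we are done. For $b\in H$, the quadruple $(a,b,M_a^1,w)$ is a tight state whenever

$$M_a^2\le w\le\min\{M_b^2,\ M_a^2+\delta_b-\delta_a\}.$$

Thus $g_b$ vanishes on this interval.

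If $\delta$ is nonconstant on $H$, the functions indexed by $H$ are all the same constant. By (iii) one of the intervals is nonempty, so the constant is $0$.

If $\delta$ is constant on $H$, then by (iii) one of the intervals has positive length, so $g_b=0$ for some $b\in H$. For every $d\in H$, Lemma 2(i) on $C_{db}$ and then on $C_{dd}$ gives $f_d=0$ and $g_d=0$. □

## 5 Comparison with the original conditions

In our notation, Propositions 11–14 of [4] use the following hypotheses in addition to (6).

- **(C1)** If some arc $b$ has $\delta_b=0<\delta_a$, then some arc $d$ has $0\ne\delta_d<\delta_a$.
- **(C2)** Each of the sets $L$ and $\{b:\delta_b<0\}$ is empty or carries two distinct values of $\delta$.
- **(C3)** The gap $\delta$ is nonconstant on $H$, and there are $b\in H$ and $r\in[0,M_b^2]$ with $M_b^1-M_a^1\le r\le M_b^2-M_a^2$.

**Corollary.** *Let Assumptions 1 and 2 hold. In (b) and (c), assume (6), and assume either (C1) with $\lambda=0$ or (C2) with $\lambda=\delta^*$.*

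*(a) (Proposition 10 of [4], corrected.) If $\delta_b>0$ on $\mathcal S$, then (5) defines a facet if and only if $n=1$ or some arc outside $\mathcal S$ maximizes $\delta$.*

*(b) (Propositions 11 and 12, corrected.) Inequality (7) defines a facet if and only if $H\ne\emptyset$.*

*(c) (Propositions 13 and 14.) If (C3) also holds, then (8) defines a facet.*

**Proof.** Part (a) is contained in Proposition 3. Condition (i) of Proposition 4 fails only if the arcs with $\delta_b<\delta_a$ form a nonempty set on which $\delta=0$. Both (C1) and (C2) exclude this. Condition (ii) holds trivially for $\lambda=0$, and otherwise follows from (C2). Finally, (C3) gives $M_b^2\ge M_a^2$ with $\delta$ nonconstant on $H$, which implies (iii) for (8). □

The conditions after "if and only if" in (a) and (b) are absent from [4]. The following instance shows directly that they cannot be dropped.

**Example.** Take three arcs with $M^1=(1,1,1)$ and $M^2=(2,3,4)$, so that $\delta=(1,2,3)$. Let $\mathcal S=\{3\}$ and $a=3$. All the hypotheses of Propositions 10–12 of [4] hold.

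A state with $i=3$ has $j=3$ and $w=v+3$. It is tight for (5), or for (7) with either value of $\lambda$, only if $v=0$. Each of the three faces therefore lies in the hyperplane $p_3^1=x_3^1$, which differs from its defining hyperplane. Since $\mathcal P$ is full dimensional, none of them is a facet.

## 6 Conclusion

In surplus coordinates, the facet results of [4] reduce to the behaviour of affine functions on a rectangle cut by a strip. Under the standing assumptions of that report, this gives one short proof for the SSP family and one for the four SPUB families, with exact conditions. It would be interesting to find a similar description for three commodities, where each cell is a box cut by three strips.

## Appendix. Necessity in Propositions 3 and 4

In each case we exhibit a form that vanishes at all tight states and is not a multiple of $(F,G)$. Lemma 3 then shows that the face is not a facet. Functions that are not specified are zero.

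**Proof for Proposition 3.** Suppose that some $d\in\mathcal S$ has $\delta_d\le0$. A tight state with $j=d$ has $v=0$, and hence $w=0$ by (4). Take $g_d(w)=w$. This is not a multiple of $(F,G)$, since $f=0$ and $F\ne0$.

Suppose that $n\ge2$ and that all maximizers of $\delta$ lie in $\mathcal S$, and let $m$ be one of them. A state with $i=m$ has $j\in\mathcal S\cup\{0\}$, so it is tight only if $v=0$. Take $f_m(v)=v$. This is not a multiple of $(F,G)$, since $F_b\ne0$ for $b\ne m$. □

**Proof for Proposition 4.** Each form below is nonzero and has $g_a=0$, so it is not a multiple of $(F,G)$.

*Condition (i) or (ii) fails.* In the first case let $K=B_0\setminus\{0\}$ and $\kappa=0$; here necessarily $\lambda=0$. In the second case let $K=B_1$ and $\kappa=\lambda$. Then $K\ne\emptyset$, $\delta=\kappa$ on $K$, and $\kappa<\delta_a\le h$. Take $f_b(v)=v$ and $g_b(w)=w-\kappa$ for $b\in K$, and consider a tight state with $i$ or $j$ in $K$.

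- If $i,j\in K$, then $v=w-\kappa$.
- If only $i\in K$, then $G_j(w)=\kappa$. This forces $j\in\{0,a\}$ and $w=\kappa$, so $v=0$ by (4).
- If only $j\in K$, then $i\in B_0\cup B_1$ and $F_i=\kappa$. This forces $i=0$ and $\kappa=0$, so $w=0$ by (4).

The form vanishes in all three cases.

*Condition (iii) fails for (7).* Here $H=\emptyset$. A tight state with $i=a$ has $j\in\{0,a\}$ and $w=\delta_a$, so $v=0$. Take $f_a(v)=v$.

*Condition (iii) fails for (8).* Here $H\ne\emptyset$ and $M_b^2\le M_a^2$ on $H$. Recall that $i\in H$ implies $j\in H$. A tight state with $i\notin H$ and $j\in H$ has $F_i(v)=M_a^2$, so $i=a$ and $v=M_a^1$. Then (4) gives $M_a^2\le w\le M_j^2$, and hence $w=M_j^2=M_a^2$.

If no $b\in H$ has $M_b^2=M_a^2$, there is no such state, and we take $f_b=g_b=1$ on $H$. Otherwise $\delta$ has a constant value $\kappa$ on $H$, and we take $f_b(v)=v+\kappa-M_a^2$ and $g_b(w)=w-M_a^2$ on $H$. □
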